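\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\I{\mathcal{I}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\q{{\bf q}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\e{{\bf e}}
\def\s{{\bf s}}
\def\0{{\bf 0}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\large\bf P Tensor Pairs up to a Change of Variables:\\
Flags, Determinants and the Largest Degree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which pairs of even order tensors become ${\bf P}$ tensor pairs after separate linear changes of the two variables of the horizontal tensor complementarity problem. The answer is a condition along two flags of subspaces. We use it to show that a ${\bf P}$ tensor pair can be made to satisfy the determinant condition known from the matrix case if and only if both of its tensors have nonzero determinant. We then prove that the largest degree of a ${\bf P}$ tensor pair of even order $m\ge4$ and dimension $n\ge3$ lies between $(m/2-2)^{n-2}$ and $(m-1)^{n-2}$. This gives its exact order of growth in every dimension.
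\end{abstract}

\section{Introduction}
For real tensors $\A,\B$ of order $m$ and dimension $n$ and a vector $\q\in\R^n$, the horizontal tensor complementarity problem HTCP$(\A,\B,\q)$ asks for $\x,\y\in\R^n$ with
\[
\x\wedge\y=\0,\qquad \A\x^{m-1}-\B\y^{m-1}=\q .
\]
The case $m=2$ is the horizontal linear complementarity problem. It is uniquely solvable for all $\q$ exactly when the matrices form a $P$ pair. An equivalent condition is that $\det(AD_1+BD_2)\ne0$ for all nonnegative diagonal $D_1,D_2$ with $\diag(D_1+D_2)>\0$; see Sznajder and Gowda \cite{SG}.

Yadav, Sharma and Palpandi \cite{YSP} introduced the HTCP, its degree and the ${\bf P}$ tensor pairs. They deduced from Borsuk's theorem that a ${\bf P}$ tensor pair of even order has odd degree, so that the HTCP is always solvable. Sharma and Vetrivel \cite{SV} carried these notions over to the extended horizontal problem. Uniqueness can fail even for $\A=\I$ \cite{BHW}, although the degree is then $\pm1$. The determinant characterization is also asserted for tensors in \cite{YSP}. However, the argument there takes a vanishing determinant to give a real zero, whereas it gives only a complex one. Example~\ref{ex:det} shows that one implication fails.

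In the horizontal problem, $\x$ and $\y$ enter through different tensors, and each can be given its own basis. This suggests a question. \emph{For which $\A,\B$ are there nonsingular matrices $U,V$ such that $\{\A U,\B V\}$ is a ${\bf P}$ tensor pair, and how large can the degree of such a pair be?} For matrices there is nothing to decide: any two nonsingular matrices will do, and the degree is $\pm1$.

For tensors of even order, we show that it is necessary and sufficient to test the ${\bf P}$ property along two flags (Theorem~\ref{thm:flag}). This replaces an $n$-parameter family of conditions by $n$ one-parameter families. A generic real one-parameter family avoids nonreal zeros, and this yields a correct form of the determinant characterization (Theorem~\ref{thm:det}). The $n$ conditions can also be met one at a time, on different scales. In this way we prove that the largest degree $d(m,n)$ of a ${\bf P}$ tensor pair satisfies
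\[
(m/2-2)^{n-2}\le d(m,n)\le(m-1)^{n-2}\qquad(m\ge4\text{ even},\ n\ge3);
\]
see Theorem~\ref{thm:main}. For comparison, the largest degree of a single map $\x\mapsto\A\x^{m-1}$ has order $m^{n-1}$, by results of Arnold \cite{Ar} and Khovanskii \cite{Kh}.

The upper bound is a short deduction from Arnold's inequality, and most of the work is in the lower bound. The use of widely separated diagonal scales to exploit a nested family of conditions goes back to Fisher and Fuller \cite{FF}. Large winding numbers under disjointness constraints also occur for almost embeddings of graphs \cite{AM}, although we use no result from that theory.

Section 2 fixes the notation and collects the facts on degree that we need. Subsection 3.1 proves the flag criterion, and Subsection 3.2 treats the determinant condition. The upper and lower bounds are proved in Subsections 3.3 and 3.4.

\section{Preliminaries}
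Our notation is as follows.
\begin{itemize}
\item[(i)] $\x\wedge\y$ and $\x*\y$ are the componentwise minimum and product. We put $\z^{\pm}=\max\{\pm\z,\0\}$ and $\langle\x,\y\rangle=\sum_i x_i\bar y_i$. The standard basis is $\e_1,\dots,\e_n$.
\item[(ii)] $T(m,n)$ is the space of real tensors of order $m$ and dimension $n\ge2$, and $\I$ is the identity tensor. We always write $k=m-1$.
\item[(iii)] For $\A,\B\in T(m,n)$ we put $F(\x)=\A\x^{k}$ and $G(\y)=\B\y^{k}$. Every $n$-tuple of real forms of degree $k$ in $n$ variables comes from a tensor, so we often specify a pair by $F$ and $G$.
\item[(iv)] For a real matrix $U$, the product $\A U$ satisfies $(\A U)\x^k=F(U\x)$. The pairs $\{\A U,\B V\}$ with $U,V$ real and nonsingular are called \emph{equivalent} to $\{\A,\B\}$.
\item[(v)] $J$ reverses the order of the coordinates of a vector of any length, and $E_\eps=\diag(\eps,\eps^2,\dots,\eps^n)$.
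\end{itemize}

The determinant $\det(\A)$ is the resultant of the components of $F$ \cite{HHLQ}. It is a homogeneous polynomial in the entries of $\A$ with $\det(\I)=1$. It vanishes exactly when $F$ has a zero in $\C^n\setminus\{\0\}$. If it is nonzero, then all fibres of $F:\C^n\to\C^n$ are finite.

\begin{definition}[\cite{YSP}]
We call $\{\A,\B\}$ a ${\bf P}$ \emph{tensor pair} if $(\0,\0)$ is the only real solution of $\x*\y\le\0$, $F(\x)=G(\y)$. The pair satisfies the \emph{determinant condition} if $\det(\A D_1+\B D_2)\neq0$ for all nonnegative diagonal $D_1,D_2$ with $\diag(D_1+D_2)>\0$.
\end{definition}

We say that a pair is \emph{nonsingular on} a cone if $F(\x)+G(\y)\ne\0$ at every nonzero point $(\x,\y)$ of that cone. For $\F\in\{\R,\C\}$ let
\[
K^{\F}=\{(\x,\y)\in\F^n\times\F^n:\ x_i\bar y_i\in[0,\infty)\text{ for all }i\}.
\]
This is the set of all $(D_1\z,D_2\z)$ with $\z\in\F^n$ and $D_1,D_2$ as above. So the determinant condition means nonsingularity on $K^{\C}$. For even $m$, replacing $\y$ by $-\y$ shows that the ${\bf P}$ property means nonsingularity on $K^{\R}$.

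If a system of forms has no nonzero zero in a closed cone, then by compactness the same holds after a small change of the coefficients. We refer to this fact as \emph{openness}.

\subsection{Degree theory}
Call a continuous map $\Phi:\R^\nu\to\R^\nu$ \emph{admissible} if its zero set is $\{\0\}$, and write $\deg\Phi$ for its local degree at $\0$. The degree of a ${\bf P}$ tensor pair is defined in \cite{YSP} by
\[
\deg(\A,\B)=\deg\Psi,\qquad \Psi(\x,\y)=(\x\wedge\y,\ F(\x)-G(\y)).
\]
Properties (D1)--(D3) below are standard \cite{Ll}. Properties (D4) and (D5) follow from them by straight-line homotopies.
\begin{itemize}
\item[(D1)] The degree is constant along a homotopy of admissible maps. In particular, a small change of the coefficients of an admissible tuple of forms preserves its degree.
\item[(D2)] The degree is multiplicative under composition and Cartesian product. A homeomorphism fixing $\0$ has degree $\pm1$.
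\item[(D3)] Let $\Phi$ be admissible and positively homogeneous of positive degree. If $\deg\Phi\ne0$, then $\Phi$ is onto. If $\Phi$ is smooth with nonsingular Jacobian near each preimage of $\q$, then $\deg\Phi$ is the sum of the signs of the Jacobian determinants at these preimages.
\item[(D4)] Let $(\Theta,\phi)$ and $(\Theta,\psi)$ be continuous maps $\R^\nu\to\R^\nu$. Suppose that $\phi$ and $\psi$ have the same componentwise signs wherever $\Theta=\0$. If one map is admissible, then so is the other, and their degrees agree.
\item[(D5)] Let $k$ be odd, $c\neq0$ and $\z'=(z_1,\dots,z_{\nu-1})$. A tuple of forms $(\phi(\z'),\psi(\z')+cz_\nu^k)$ is admissible if and only if $\phi:\R^{\nu-1}\to\R^{\nu-1}$ is. Its degree is then $\pm\deg\phi$.
\end{itemize}

Let $\Pi_\nu(k)$ be the number of points of $\{0,\dots,k-1\}^\nu$ with coordinate sum $\nu(k-1)/2$. Clearly $\Pi_\nu(k)\le k^{\nu-1}$.

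\begin{theorem}[Arnold \cite{Ar}]\label{thm:arnold}
If $\phi:\R^\nu\to\R^\nu$ is an admissible tuple of forms of degree $k$, then $|\deg\phi|\le\Pi_\nu(k)$.
\end{theorem}

No hypothesis on complex zeros is needed here, since by (D1) they can be removed by a perturbation.

\section{P tensor pairs up to a change of variables}

\subsection{Flag tensor pair}
For $1\le j\le n$ consider the closed cone
\[
K_j^{\F}=\{(\u,\v)\in K^{\F}:\ u_i=0\text{ for }i>j,\ \ v_i=0\text{ for }i<j\}.
\]
The only sign condition left in it is $u_j\bar v_j\in[0,\infty)$. We write $K_j=K_j^{\R}$.

\begin{definition}
A pair of even order is a \emph{flag tensor pair} if it is nonsingular on $K_1\cup\dots\cup K_n$.
\end{definition}

Whether $\{\A U,\B V\}$ is a flag tensor pair depends only on two oriented flags, spanned by the initial columns of $U$ and by the final columns of $V$. The condition is much weaker than the ${\bf P}$ property. For a matrix pair $\{I,B\}$ it requires only the $n$ trailing principal minors of $B$ to be positive.

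Let $W$ be the orthogonal matrix obtained by applying the Gram--Schmidt process to the rows of the Vandermonde matrix $(j^{\,i-1})_{i,j=1}^n$. Let $W_l$ consist of its first $l$ rows. Any $l$ columns of $W_l$ are linearly independent.

\begin{lemma}\label{lem:squeeze}
Let $\{\A,\B\}$ be nonsingular on $K_1^{\F}\cup\dots\cup K_n^{\F}$. Then $\{\A E_\eps W,\B E_\eps^{-1}W\}$ is nonsingular on $K^{\F}$ for all small $\eps>0$.
\end{lemma}

\begin{proof}
Suppose not. Along a sequence $\eps\to0$ there are points $(\x^\eps,\y^\eps)\in K^{\F}$ such that
\[
(\u^\eps,\v^\eps)=(E_\eps W\x^\eps,\ E_\eps^{-1}W\y^\eps)
\]
has norm one and $F(\u^\eps)+G(\v^\eps)=\0$. We may assume that $(\u^\eps,\v^\eps)\to(\u,\v)$. This limit is nonzero and satisfies $F(\u)+G(\v)=\0$. Since $\langle\u^\eps,\v^\eps\rangle=\langle\x^\eps,\y^\eps\rangle$, we also have $\langle\u,\v\rangle\in[0,\infty)$.

We claim that $u_iv_l=0$ whenever $l<i$. Assume that $l<i$ and $u_iv_l\ne0$. After passing to a subsequence, $\x^\eps/\|\x^\eps\|\to\hat\x$ and $\y^\eps/\|\y^\eps\|\to\hat\y$, with $(\hat\x,\hat\y)\in K^{\F}$. For $h\le l<h'$ we have
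\[
\frac{|(W\x^\eps)_h|}{|(W\x^\eps)_i|}=\eps^{i-h}\frac{|u_h^\eps|}{|u_i^\eps|}\to0,
\qquad
\frac{|(W\y^\eps)_{h'}|}{|(W\y^\eps)_l|}=\eps^{h'-l}\frac{|v_{h'}^\eps|}{|v_l^\eps|}\to0 .
\]
Thus $W_l\hat\x=\0$, and $\hat\y$ lies in the row space of $W_l$. Hence $\langle\hat\x,\hat\y\rangle=0$. All terms of this sum are nonnegative, so $\hat\x$ and $\hat\y$ have disjoint supports. But a nonzero vector in the kernel of $W_l$ has at least $l+1$ nonzero entries, while a nonzero vector in its row space has at most $l-1$ zero entries. This proves the claim.

Let $j$ be the largest index with $u_j\ne0$, or $j=1$ if $\u=\0$. By the claim, $v_l=0$ for $l<j$, and so $u_j\bar v_j=\langle\u,\v\rangle\in[0,\infty)$. Therefore $(\u,\v)\in K_j^{\F}$, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:flag}
A pair of even order is equivalent to a ${\bf P}$ tensor pair if and only if it is equivalent to a flag tensor pair.
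\end{theorem}

\begin{proof}
A ${\bf P}$ tensor pair is a flag tensor pair because $K_j\subseteq K^{\R}$. The converse follows from Lemma~\ref{lem:squeeze} with $\F=\R$.
\end{proof}

In constructing flag tensor pairs, the first and last cones can be left to the end.

\begin{lemma}\label{lem:ends}
Let $k$ be odd and $n\ge3$. Let $F^0,G^0$ be $n$-tuples of forms of degree $k$, with $F^0(\u)$ independent of $u_n$ and $G^0(\v)$ independent of $v_1$. If this pair is nonsingular on $K_2\cup\dots\cup K_{n-1}$, then
\[
F(\u)=F^0(\u)+u_n^k\,G^0(\e_n),\qquad G(\v)=G^0(\v)+v_1^k\,F^0(\e_1)
\]
define a flag tensor pair.
\end{lemma}

\begin{proof}
The added terms vanish on $K_2,\dots,K_{n-1}$. On $K_n$ we have $F(\u)+G(\v)=F^0(\u')+G^0(t\e_n)$, where $\u'=\u-u_n\e_n$ and $t^k=u_n^k+v_n^k$. Since $(\u',t\e_n)\in K_{n-1}$, this vanishes only if $\u'=\0$ and $t=0$. Then $u_nv_n\ge0$ gives $u_n=v_n=0$. The case of $K_1$ is symmetric.
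\end{proof}

\subsection{The determinant condition}
In even order the determinant condition implies the ${\bf P}$ property, since $K^{\R}\subseteq K^{\C}$. The converse fails, even when both tensors have nonzero determinant.

\begin{example}\label{ex:det}
Let $m\ge4$ be even, and let $\mathcal E$ be a tensor with $\mathcal E\x^k=(\x^t\x)^{(m-2)/2}\x$. This map is injective on $\R^n$, so $\{\mathcal E,\mathcal E\}$ is a ${\bf P}$ tensor pair. Put $\A=\mathcal E+\delta\I$ and $\B=\mathcal E-\delta\I$. Their determinants are nonzero polynomials in $\delta$. So for small $\delta>0$ we have a ${\bf P}$ tensor pair with $\det(\A)\det(\B)\neq0$. However, $\det(\A+\B)=0$, because $\mathcal E\x^k=\0$ at $\x=\e_1+\sqrt{-1}\,\e_2$.
\end{example}

A change of variables removes every failure of this kind.

\begin{theorem}\label{thm:det}
Let $\A,\B\in T(m,n)$ with $m$ even. The following are equivalent.
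\begin{itemize}
\item[\rm(i)] $\{\A,\B\}$ is equivalent to a pair satisfying the determinant condition.
\item[\rm(ii)] $\{\A,\B\}$ is equivalent to a ${\bf P}$ tensor pair, and $\det(\A)\det(\B)\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
The condition $\det(\A)\det(\B)\ne0$ is invariant under equivalence.

(i)$\implies$(ii): Use $K^{\R}\subseteq K^{\C}$, and take $(D_1,D_2)=(I,0)$ and $(0,I)$.

(ii)$\implies$(i): We may assume that $\{\A,\B\}$ is a ${\bf P}$ tensor pair. By openness, so is $\{\A M^{-1},\B N^{-1}\}$ for all real $(M,N)$ in a neighbourhood $\Omega$ of $(I,I)$. Let $Z$ be the set of nonzero complex solutions of $F(\x)+G(\y)=\0$. On $Z$ both $\x$ and $\y$ are nonzero, and each leaves finitely many choices for the other. By Lemma~\ref{lem:squeeze} with $\F=\C$, it suffices to find $(M,N)\in\Omega$ such that $(M\x,N\y)\notin K_j^{\C}$ for all $j$ and all $(\x,\y)\in Z$.

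Write $M_i,N_i$ for the rows of $M,N$. Then $(M\x,N\y)\in K_j^{\C}$ means that, for some $t\in[0,1]$,
\begin{equation}\label{eq:rows}
M_i\x=0\ \ (i>j),\qquad N_i\y=0\ \ (i<j),\qquad(1-t)M_j\x=tN_j\y .
\end{equation}
For fixed $(\x,\y,t)$ this is a real linear system in $(M,N)$, in which different equations involve different rows. Its solutions do not change when $(\x,\y)$ is multiplied by a nonzero complex number. Say that a vector has \emph{real type} if it is a complex multiple of a real vector. The equation $M_i\x=0$ has real rank one if $\x$ has real type, and real rank two otherwise.

\emph{Case 1: both $\x$ and $\y$ have real type.} After scaling, $\x$ is real and $\y=\zeta\y_0$, with $\y_0$ real and $|\zeta|=1$. From $F(\x)=-\zeta^kG(\y_0)\neq\0$ we get $\zeta^k=\pm1$. As $k$ is odd, we may change the signs of $\zeta$ and $\y_0$ to arrange $\zeta^k=1$. Then $F(\x)+G(\y_0)=\0$ and $\zeta\ne-1$. If \eqref{eq:rows} holds, then $\bar\zeta(M_i\x)(N_i\y_0)\in[0,\infty)$ for all $i$, so none of the products $(M_i\x)(N_i\y_0)$ is negative. Thus $(M\x,N\y_0)\in K^{\R}$, which is impossible for $(M,N)\in\Omega$.

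\emph{Case 2: neither has real type.} Modulo scaling of $(\x,\y)$, the triples $(\x,\y,t)$ form a set of real dimension at most $(2n-2)+1$. The system \eqref{eq:rows} has rank $2n$.

\emph{Case 3: exactly one has real type.} By symmetry, let it be $\x$. Modulo scaling, the points $(\x,\y)$ form a set of real dimension at most $n-1$. For $t>0$ the triples have dimension at most $n$, and the rank is $(n-j)+2(j-1)+2\ge n+1$. For $t=0$ they have dimension at most $n-1$, and the rank is $n+j-1\ge n$.

In Cases 2 and 3 all the sets are semialgebraic, and the rank exceeds the dimension of the set of triples. Hence the pairs $(M,N)$ that satisfy \eqref{eq:rows} for some $j$ and some such triple form a semialgebraic set of dimension less than $2n^2$. Any point of $\Omega$ outside this set has the required property.
\end{proof}

\subsection{An upper bound for the degree}
The solutions of HTCP$(\A,\B,\q)$ are the points $(\z^+,\z^-)$ with $h(\z)=\q$, where $h(\z)=F(\z^+)-G(\z^-)$. For even order, the case $D=I$ of the next lemma is contained in the existence proof of \cite{YSP}.

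\begin{lemma}\label{lem:deg}
Let $\{\A,\B\}$ be a ${\bf P}$ tensor pair, and let $D$ be diagonal with entries in $[0,1]$. Then $h$ and $h_D(\z)=F(D\z)-G(D\z-\z)$ are admissible, and
\[
|\deg(\A,\B)|=|\deg h|=|\deg h_D|=|\deg F| .
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ put $\x=(1-t)\z^++tD\z$ and $\y=\x-\z$. Each $x_i$ lies between $0$ and $z_i$, so $\x*\y\le\0$. Thus $F(\x)-G(\y)$ is an admissible homotopy from $h$ to $h_D$. Also $h_I=F$.

The map $(\s,\z)\mapsto(\s+\z^+,\s+\z^-)$ is a homeomorphism, with inverse $(\x,\y)\mapsto(\x\wedge\y,\x-\y)$. Its composite with $\Psi$ is joined to $(\s,h(\z))$ by the admissible homotopy $(\s,F(t\s+\z^+)-G(t\s+\z^-))$. Now apply (D1) and (D2).
\end{proof}

In particular, equivalent ${\bf P}$ tensor pairs have the same degree up to sign. Changing the sign of the first components of both $F$ and $G$ reverses the sign of the degree.

\begin{prop}\label{prop:upper}
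Let $\A,\B\in T(m,n)$ form a ${\bf P}$ tensor pair.
\begin{itemize}
\item[\rm(i)] If $m$ is odd, then $\deg(\A,\B)=0$.
\item[\rm(ii)] If $m$ is even, then $|\deg(\A,\B)|\le\Pi_{n-1}(m-1)$.
\item[\rm(iii)] Some ${\bf P}$ tensor pair in $T(m+2,n)$ has the same degree.
\end{itemize}
\end{prop}

\begin{proof}
(i): Otherwise $F$ is onto, by Lemma~\ref{lem:deg} and (D3). So $F(\x)=G(\e_n)=G(-\e_n)$ for some $\x$. One of the choices $\y=\pm\e_n$ has $\x*\y\le\0$, a contradiction.

(ii): For $D=\diag(1,\dots,1,0)$ we have $h_D(\z)=F(D\z)+z_n^kG(\e_n)$, and $G(\e_n)\ne\0$. Multiply $h_D$ by a nonsingular matrix that sends $G(\e_n)$ to $\e_n$. By (D5), its degree is, up to sign, that of $n-1$ forms of degree $k$ in $n-1$ variables. Theorem~\ref{thm:arnold} gives the bound.

(iii): We have $\|\x\|^2F(\x)=F(\|\x\|^{2/k}\x)$, and likewise for $G$. Hence $\|\x\|^2F(\x)$ and $\|\y\|^2G(\y)$ define a ${\bf P}$ tensor pair. By Lemma~\ref{lem:deg} and (D4) its degree is $\pm\deg(\A,\B)$, and the sign can be adjusted.
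\end{proof}

The bound in (ii) equals $1$ for $n=2$. For $n=3$, the flag criterion shows at once that it is attained.

\begin{example}\label{ex:three}
For odd $w\ge1$ define real binary forms $C,S$ by
\begin{equation}\label{eq:CS}
C(a,b)+\sqrt{-1}\,S(a,b)=(a+\sqrt{-1}\,b)^w .
\end{equation}
Let $n=3$, $k=w$, and
\[
F^0=(C(u_1,u_2),S(u_1,u_2),u_1^w),\qquad G^0=(C(v_3,v_2),S(v_3,v_2),-v_3^w).
\]
Suppose that $F^0+G^0=\0$ and $u_2v_2\ge0$. The last equation gives $u_1=v_3$. Comparing moduli in the first two gives $u_2=v_2$, and then all four variables vanish.

Lemma~\ref{lem:ends} now yields a flag tensor pair with $F=(C+u_3^w,S,u_1^w-u_3^w)$. Add the last component to the first and use (D5) to get $|\deg F|=|\deg(C+u_1^w,S)|$. This equals $w$, since a zero of $(C+tu_1^w,S)$ with $0\le t\le1$ has $u_2=0$ by comparison of moduli, and then $u_1=0$.

Recall that ${\bf P}$ tensor pairs of even order have odd degree \cite{YSP}. By Theorem~\ref{thm:flag} and Proposition~\ref{prop:upper}, for even $m$ the degrees of ${\bf P}$ tensor pairs in $T(m,3)$ are therefore exactly the odd integers of absolute value at most $m-1$.
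\end{example}

\subsection{P tensor pairs of large degree}
Let $d(m,n)$ be the largest degree of a ${\bf P}$ tensor pair in $T(m,n)$. Direct sums of Example~\ref{ex:three} gain a factor of order $m$ for every three dimensions. We now gain such a factor for each dimension after the second.

\begin{theorem}\label{thm:main}
Let $m\ge4$ be even and $n\ge3$. Let $w$ be the largest odd integer not exceeding $m/2-1$. Then
\[
w^{n-2}\le d(m,n)\le\Pi_{n-1}(m-1)\le(m-1)^{n-2}.
\]
\end{theorem}

The construction places a variant of Example~\ref{ex:three} on each triple of coordinates $j-1,j,j+1$. The scales are chosen so that only this triple matters on $K_j$.

Fix an odd $w\geq1$. Let $C,S$ be as in \eqref{eq:CS}, put $r=(a^2+b^2)^{1/2}$, and define
\[
f=\tfrac12\big(C/a+r^{w-1}\big),\qquad g=\tfrac12\big(C/a-r^{w-1}\big).
\]
These are forms of degree $w-1$, even in both $a$ and $b$, with $f(a,0)=a^{w-1}$ and $g(a,0)=0$. The form $S$ is even in $a$ and odd in $b$. Let $\mathcal Z$ be the zero set of $af$ on the unit circle.

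\begin{lemma}\label{lem:tau}
The map $(af,S):\R^2\to\R^2$ is admissible and has degree $w$. Moreover, there is a form $\tau(a,b)$ of degree $w$, even in $a$ and odd in $b$, with $\tau=\sgn S$ on $\mathcal Z$.
\end{lemma}

\begin{proof}
Suppose that $C+tar^{w-1}=S=0$ with $0\le t\le1$. Since $C^2+S^2=r^{2w}$, we get $|a|=r$. So $b=0$ and $(1+t)a^w=0$. Hence $(2af,S)$ is joined by an admissible homotopy to $(C,S)$, which has degree $w$.

It follows that $S\ne0$, and so $b\ne0$, on $\mathcal Z$. On the unit circle, $a^2f$ is a nonzero polynomial in $b^2$ of degree at most $(w+1)/2$. Thus $b^2$ takes at most $(w+1)/2$ values on $\mathcal Z$. On this set $(\sgn S)/b$ depends only on $b^2$, so it equals $\ell(b^2)$ for a polynomial $\ell$ of degree at most $(w-1)/2$. Take $\tau=b\,r^{w-1}\ell(b^2/r^2)$.
\end{proof}

For $\eta>0$ and $c\in(0,1]$ put
\[
\gamma_c(a,b)=\big((\eta ca^2+b^2)\,a^wf,\ \ b^2r^{w-1}S,\ \ b^2a^wg\big).
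\]

\begin{lemma}\label{lem:spiral}
There is $\eta>0$ such that, for all $c,c'\in(0,1]$,
\[
[\,bb'\ge0,\ \ \gamma_c(a,b)+J\gamma_{c'}(a',b')=\0\,]\implies a=b=a'=b'=0 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(\theta)$ be the value of $(a^wf,S,a^wg)$ at $(a,b)=(\cos\theta,\sin\theta)$. Then
\[
\Gamma_1-\Gamma_3=\cos^w\theta,\qquad\Gamma_1+\Gamma_3=\cos^{w-1}\theta\cos w\theta,\qquad\Gamma_2=\sin w\theta .
\]
As $w$ is odd, $\Gamma$ never vanishes. We first show that there is $\mu>0$ with
\begin{equation}\label{eq:gap}
\|\rho\,\Gamma(\theta)+\rho'J\Gamma(\theta')\|\ge\mu(\rho+\rho')
\qquad(\rho,\rho'\ge0,\ \ \sin\theta\sin\theta'\ge0).
\end{equation}
By compactness, it is enough to exclude a zero of the left side with $\rho,\rho'>0$. At such a zero,
\begin{align*}
\rho\cos^w\theta&=\rho'\cos^w\theta',\\
\rho\cos^{w-1}\theta\cos w\theta&=-\rho'\cos^{w-1}\theta'\cos w\theta',\\
\rho\sin w\theta&=-\rho'\sin w\theta'.
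\end{align*}
If one of $\cos\theta,\cos\theta'$ vanishes, then both do. So $\theta\equiv\theta'\pmod{2\pi}$, and the third equation fails. Otherwise $\lambda=\cos\theta/\cos\theta'$ satisfies $\rho'=\lambda^w\rho$. Hence $\lambda>0$ and
\[
\cos w\theta=-\lambda\cos w\theta',\qquad\sin w\theta=-\lambda^w\sin w\theta'.
\]
Adding the squares forces $\lambda=1$. Again $\theta\equiv\theta'$, and now $\cos w\theta=\sin w\theta=0$, which is absurd. This proves \eqref{eq:gap}.

On the unit circle, $\eta ca^2+b^2>0$ and
\[
\frac{\gamma_c(a,b)}{\eta ca^2+b^2}=\Gamma(\theta)-\frac{\eta ca^2}{\eta ca^2+b^2}\,(0,S,a^wg).
\]
Both $S$ and $g$ are divisible by $b$, so $\|(0,S,a^wg)\|\le\kappa|b|$ there, with $\kappa$ depending only on $w$. Since $\eta ca^2+b^2\ge2\sqrt{\eta c}\,|ab|$, the last term has norm at most $\kappa\sqrt\eta/2$. Choose $\eta$ with $\kappa\sqrt\eta/2<\mu$. The lemma then follows from \eqref{eq:gap} and the homogeneity of $\gamma_c$.
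\end{proof}

Fix this $\eta$. For real variables $u_1,u_2,\dots$ put $r_0=0$ and $r_j=(u_1^2+\dots+u_j^2)^{1/2}$. For $j\ge1$ define
\[
\tau_j=\tau(r_{j-1},u_j),\qquad\sigma_j=u_j^2\,S(r_{j-1},u_j),
\]
and for $j\ge2$ define
\[
X_j=(\eta\sigma_{j-1}+u_j^2\tau_{j-1})\,f(r_{j-1},u_j),\qquad Y_j=u_j^2\,\tau_{j-1}\,g(r_{j-1},u_j).
\]
Only even powers of the $r_i$ occur. So $X_j$ and $Y_j$ are forms of degree $2w+1$ in $u_1,\dots,u_j$.

\begin{lemma}\label{lem:chain}
Let $j\ge2$, and consider a point at which $X_i=0$ for $2\le i<j$. There are $a=\pm r_{j-1}$ and $c\in(0,1]$ such that $\tau_{j-1}=a^w$ and $\sigma_{j-1}=ca^{w+2}$. Consequently,
\begin{equation}\label{eq:triple}
(X_j,\ r_j^{w-1}\sigma_j,\ Y_j)=\gamma_c(a,u_j).
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:triple} follows from the first assertion, because $f$, $g$ and $S$ are even in their first argument. We prove that assertion by induction on $j$.

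The point $(r_{j-2},u_{j-1})$ is a zero of the form $af$. For $j=2$ this holds because $r_0=0$. For $j>2$ it follows from $X_{j-1}=0$ and \eqref{eq:triple} for $j-1$. If $r_{j-1}=0$, take $a=0$ and $c=1$. Otherwise $p=(r_{j-2},u_{j-1})/r_{j-1}$ lies in $\mathcal Z$. By Lemma~\ref{lem:tau} we can take $a=r_{j-1}\sgn S(p)$ and $c=p_2^2|S(p)|\in(0,1]$.
\end{proof}

\begin{lemma}\label{lem:count}
For $j\ge1$, the map $\Phi_j=(X_2,\dots,X_j,\sigma_j):\R^j\to\R^j$ is admissible, and $|\deg\Phi_j|=w^{j-1}$.
\end{lemma}

\begin{proof}
This is clear for $\Phi_1=\pm u_1^{w+2}$. Let $j\ge2$, put $\Theta=(X_2,\dots,X_{j-1})$, and let $\alpha$ be the real $w$-th root of $\tau_{j-1}$. By Lemma~\ref{lem:chain}, wherever $\Theta=\0$, the functions $\sigma_{j-1}$, $X_j$, $\sigma_j$ have the same signs as $\alpha$, $\alpha f(\alpha,u_j)$, $S(\alpha,u_j)$, respectively.

By induction and (D4), the map $(\Theta,\alpha):\R^{j-1}\to\R^{j-1}$ is admissible, with the degree of $\Phi_{j-1}$. By (D4) again, we may replace $\Phi_j$ by
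\[
\big(\Theta,\ \alpha f(\alpha,u_j),\ S(\alpha,u_j)\big)=\big({\rm id}\times(af,S)\big)\circ\big((\Theta,\alpha)\times{\rm id}\big).
\]
By (D2) and Lemma~\ref{lem:tau}, this map is admissible with degree $w\deg\Phi_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}(ii). For the lower bound we may assume $k=2w+1$, by Proposition~\ref{prop:upper}(iii). In view of Theorem~\ref{thm:flag} and Lemma~\ref{lem:deg}, it suffices to find a flag tensor pair with $|\deg F|=w^{n-2}$.

\emph{Step 1: the pair.} Substitute $0$ for $u_n$ and $u_{n+1}$ in all the forms $X_i,Y_i$, and put $Y_0=Y_1=0$. For $\eps>0$ and $1\le i\le n$ define
\[
F^0_i(\u)=X_{i+1}+\eps Y_{i-1},\qquad G^0_i(\v)=\eps^i\,F^0_{n+1-i}(J\v).
\]
Then $F^0$ is independent of $u_n$, and $G^0$ is independent of $v_1$.

\emph{Step 2: nonsingularity on $K_j$ for $2\le j\le n-1$.} Let $(\u,\v)\in K_j$. For $i>j$ we have $u_i=0$, so $\sigma_i=\tau_i=Y_i=X_{i+1}=0$. Also $X_{j+1}=\eta r_j^{w-1}\sigma_j$. Therefore
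\[
F_i^0(\u)=
\begin{cases}
X_{i+1}+\eps Y_{i-1},& i\le j-1,\\
\eta r_j^{w-1}\sigma_j+\eps Y_{j-1},& i=j,\\
\eps Y_j,& i=j+1,\\
0,& i\ge j+2.
\end{cases}
\]
The same formulas hold at $J\v$, with $l=n+1-j$ in place of $j$. We mark values at $J\v$ by a prime.

The cone $K_j$ is invariant under positive scaling of $\v$. So we may study the system $F^0(\u)+G^0(\eps^{-j/k}\v)=\0$, that is,
\[
F_i^0(\u)+\eps^{i-j}F^0_{n+1-i}(J\v)=0\qquad(1\le i\le n).
\]
For each $i>j$, divide the $i$-th equation by $\eps^{i-j}$. On $K_j$, all coefficients of the resulting system are polynomials in $\eps$. At $\eps=0$ it reads
\begin{align*}
X_{i+1}&=0 &&(1\le i\le j-2),\\
X_j+Y_l'&=0 &&(i=j-1),\\
\eta\big(r_j^{w-1}\sigma_j+(r_l')^{w-1}\sigma_l'\big)&=0 &&(i=j),\\
Y_j+X_l'&=0 &&(i=j+1),\\
X'_{n+2-i}&=0 &&(j+2\le i\le n).
\end{align*}
The first line is the hypothesis of Lemma~\ref{lem:chain} for $\u$ and $j$. The last line is that hypothesis for $J\v$ and $l$. The three middle lines then become
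\[
\gamma_c(a,u_j)+J\gamma_{c'}(a',v_j)=\0,\qquad|a|=r_{j-1},\quad|a'|=r'_{l-1}.
\]
Since $u_jv_j\ge0$, Lemma~\ref{lem:spiral} gives $\u=\v=\0$. By openness, the system has only the trivial solution in $K_j$ for all small $\eps>0$. Lemma~\ref{lem:ends} now provides a flag tensor pair $F,G$.

\emph{Step 3: the degree.} We have $F^0(\e_1)=\pm\eta\e_1$, so $G^0(\e_n)=\pm\eta\eps^n\e_n$ and
\[
F=(F_1^0,\dots,F^0_{n-1},\ F_n^0\pm\eta\eps^nu_n^k).
\]
As $\eps\to0$, the tuple $(F_1^0,\dots,F_{n-1}^0)$ on $\R^{n-1}$ tends to
\[
(X_2,\dots,X_{n-1},\ \eta r_{n-1}^{w-1}\sigma_{n-1}).
\]
By (D4) and Lemma~\ref{lem:count}, this limit is admissible with degree $\pm w^{n-2}$. Properties (D1) and (D5) give $|\deg F|=w^{n-2}$ for small $\eps>0$.
\end{proof}

The exponent $n-2$ also governs the number of solutions that a ${\bf P}$ tensor pair can force.

\begin{corollary}\label{cor:sol}
Let $m,n,w$ be as in Theorem~\ref{thm:main}.
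\begin{itemize}
\item[\rm(i)] There is a pair in $T(m,n)$ satisfying the determinant condition whose HTCP has finitely many solutions for every $\q$, and at least $w^{n-2}$ solutions for almost every $\q$.
\item[\rm(ii)] For every ${\bf P}$ tensor pair in $T(m,n)$, the HTCP has at most $(2^n-2)(m-1)^{n-2}$ solutions for all $\q$ in a set of positive measure.
\end{itemize}
\end{corollary}

\begin{proof}
On each orthant, $h$ agrees with a map $h_D(\z)=F(D\z)+G((I-D)\z)$, where $D$ is diagonal with entries in $\{0,1\}$. Call $\q$ \emph{regular} if it is a regular value of these $2^n$ maps and lies outside the images of the coordinate hyperplanes under $h$. By Sard's theorem, almost every $\q$ is regular.

(i): Take a ${\bf P}$ tensor pair of degree $w^{n-2}$, and perturb it so that both determinants are nonzero. By Theorem~\ref{thm:det} and Lemma~\ref{lem:deg}, an equivalent pair satisfies the determinant condition and has $|\deg h|=w^{n-2}$. Each $h_D$ then has finite fibres, and (D3) gives the lower bound for regular $\q$.

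(ii): The closed cones $F(\R^n_+)$ and $-G(\R^n_+)$ meet only at $\0$, and neither is $\{\0\}$. As the unit sphere is connected, a nonempty open set avoids both. Let $\q$ be a regular point of this set. Then no solution comes from $D=I$ or $D=0$. For any other $D$, we may multiply the parts $D\z$ and $(I-D)\z$ of a solution independently by $k$-th roots of unity. This gives $k^2$ distinct isolated complex solutions of $h_D=\q$, and only one of them is real. By B\'ezout's theorem there are at most $k^n$ isolated complex solutions. So each of the $2^n-2$ remaining orthants contains at most $k^{n-2}$ solutions.
\end{proof}

The existence proof for ${\bf R}$ tensor pairs in \cite{YSP} shows that they have degree $\pm1$. Hence, for $w>1$, the pairs in Corollary~\ref{cor:sol}(i) are not ${\bf R}$ tensor pairs, although they satisfy the determinant condition.

\section{Conclusion}
Up to separate linear changes of the two variables, the ${\bf P}$ property of an even order pair is a condition along two flags. For tensors with nonzero determinants, it is equivalent in the same sense to the determinant condition. The degree of a ${\bf P}$ tensor pair is zero in odd order. In even order, its largest value is $1$ for $n=2$, is $m-1$ for $n=3$, and grows like $m^{n-2}$ for every fixed $n$. We have not determined its exact value for $n\ge4$.

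\end{document}
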